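# Finding versus Verifying the Best Fair Intervention: A Causal Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Gao and Feng (2021) asked how to identify the best counterfactually fair intervention among $K$ soft interventions in a partially known causal model. We compare the cost of finding it with the characteristic time $H$, the information-theoretic cost of verifying it, evaluated after shrinking all gaps by a constant factor. The outcome depends on the causal order.

If no unknown mechanism lies between the intervened node and a later child of the sensitive attribute, cost $\tilde O(H\log(1/\delta))$ suffices on every instance. In every other order, the optimal worst-case guarantee is
$$\tilde\Theta\Big(H\big[\log(1/\delta)+K^{1/3}\log^{2/3}(1/\delta)\big]\Big).$$
The upper bounds allow arbitrary costs and hidden variables. They need no overlap between the interventions and have no burn-in term.

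## 1 Introduction

A platform that chooses among prediction algorithms has two questions about each candidate: how much revenue it earns, and whether that revenue would change if the customer's sensitive attribute changed. Experiments answer both, but they are expensive. The platform knows how its own algorithms behave, so one experiment can be reweighted to evaluate many candidates (Bottou et al., 2013; Sen et al., 2017). Gao and Feng (2021) observed that it can also be reweighted across groups, provided the mechanisms on which the sensitive attribute acts directly are known. They used this information leakage to identify the best fair intervention.

How much of the leakage can a learner actually use? The natural reference is an auditor who is told the true model and only has to confirm the answer. She knows which experiments are informative, and whether each rival is more cheaply dismissed as unfair, as unprofitable, or by a combination of the two. Her cost is the standard instance-wise lower bound. The learner must discover all of this from data.

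Consider two advertising systems. In the first, a customer's group affects her query, and the algorithm then picks an advertisement. In the second, the advertisement leads, through an unknown choice by the advertiser, to a page on which the groups behave differently. We show that in the first system the learner matches the auditor up to logarithmic factors. In the second she can lose a factor $K^{1/3}$, and never more.

Our contribution is this dichotomy, for every causal order. One algorithm attains both upper bounds and also reports when no arm is fair. The upper bounds compare the learner with an auditor whose gaps are smaller by a constant factor. The lower bound holds with or without this change.

## 2 Related Work

Causal bandits were introduced by Lattimore et al. (2016). Sen et al. (2017) treated soft interventions by clipped importance sampling, and Gao and Feng (2021) added a fairness constraint inspired by Kusner et al. (2017). These two works give fixed-budget guarantees in terms of pairwise divergences between arms, without a matching lower bound. For bandits with a post-action context, Abouei et al. (2026) attain the characteristic time of Garivier and Kaufmann (2016) as $\delta\to0$. Our bounds hold at each fixed $\delta$.

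Constrained identification was studied by Katz-Samuels and Scott (2019), and for subpopulation fairness by Zhu et al. (2026). Huh et al. (2026) study minimax regret under counterfactual fairness in a logistic model. The closest upper bounds build on Fiez et al. (2019). Camilleri et al. (2022) handle linear constraints with known features and separately observed constraint signals. Li et al. (2022) obtain instance-optimal bounds for unconstrained contextual bandits, given a large offline sample of contexts. In our problem, reward and constraint come from the same outcome, and the distribution that determines the best design must be learned within the budget.

Gaps between asymptotic and finite-confidence complexity appear in Simchowitz et al. (2017) and Chen et al. (2017). Wagenmaker and Foster (2023) study the cost of learning an optimal allocation in general, and Weltz et al. (2023) bound the cost of unknown variances in linear bandits. Our hard instance uses the mechanism behind the $K^{1/3}n^{-4/3}$ excess risk of adaptive stratified sampling (Carpentier and Munos, 2012). To our knowledge, the causal dichotomy and the upper bounds for arbitrary interventions are new.

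We borrow exponential weights (Freund and Schapire, 1997), implicit-exploration weights (Kocák et al., 2014), basis exchange for barycentric spanners (Awerbuch and Kleinberg, 2008), and the duality between estimation and moduli of continuity (Donoho and Liu, 1991). Our allocation guarantee is in the spirit of approximately stable committees (Jiang et al., 2020).

## 3 Problem Statement

The sensitive attribute $S$ has no parents and takes $G$ values with known probabilities $p_s$. The other observed variables are listed in a known causal order that ends with the outcome $Y\in[0,1]$. Those other than $Y$ have finite alphabets, and $o$ denotes their joint value.

The *known nodes* are the intervened node $V$ and the children of $S$. They and their parents are observed, and $Y$ is not among them. Arm $k\in[K]$ gives $V$ an arbitrary known kernel $P_k(V\mid pa(V))$, which may depend on $S$. The other known nodes have known kernels whose product is always at least $\kappa>0$. If there are none, $\kappa=1$.

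A *model* $M$ gives each remaining, *unknown* node an arbitrary law conditional on the earlier listed variables. These laws do not depend on $S$ or $k$. Hidden variables are absorbed into them. In particular, a mixture of two models is a model, since the mixing coin is a hidden variable.

Write $o=(x,v,z)$. Here $x$ collects the variables before $V$, the block $v$ consists of $V$ and the known nodes that directly follow it, and $z$ is the rest.

**Definition 1.** The order is *transparent* if $z$ contains no known node, and *opaque* otherwise.

A causal graph admits a transparent order exactly when no directed path from $V$ to a child of $S$ passes through an unknown node.

### 3.1 Fairness Definition

Let $a_{k,s}(o)$ be the product of the known kernels under arm $k$ and group $s$, and put $a_{k,\circ}=\sum_sp_sa_{k,s}$. Let $m(o)=m(x)\,m(z\mid x,v)$ be the product of the unknown kernels, and let $f(o)=\mathbb E[Y\mid o]$. On $\mathcal F=\operatorname{span}\{a_{k,s}\}$ define the linear functional
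$$\mu(\gamma)=\sum_o m(o)\gamma(o)f(o).$$
The reward of arm $k$ is $\mu(a_{k,\circ})$. Since $S$ has no parents, the counterfactual effect of Gao and Feng equals $\zeta_k^{s,s'}=\mu(a_{k,s}-a_{k,s'})$.

**Definition 2.** Arm $k$ is *fair* if $|\zeta_k^{s,s'}|<\mathcal E$ for all $s,s'$. The *answer* is the fair arm of largest reward, with ties going to the smaller index, or "none" if no arm is fair.

We use the same definitions with any linear functional in place of $\mu$.

### 3.2 Budget Constraint

There are $N=K(G+1)$ experiments. Experiment $(k,s)$ recruits from group $s$, and $(k,\circ)$ samples the population. Experiment $e$ has a known cost $c_e$, normalized so that $\min_ec_e=1$. It returns $(o,Y)$ with law $P_e^M$, under which $o$ has probability $a_e(o)m(o)$.

A *design* $\nu\in\mathbb R_+^N$ lists the amount spent on each experiment, and $|\nu|=\sum_e\nu_e$. A *unit pull* of $e$ runs it with probability $1/c_e$, so its expected cost is one.

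### 3.3 Objective

Fix $\delta\le1/64$ and put $\ell=\log(1/\delta)$. An algorithm is *$\delta$-correct* if, in every model, it returns a wrong answer with probability at most $\delta$. Define
$$D_\nu(M,M')=\sum_e\frac{\nu_e}{c_e}\mathrm{KL}(P_e^M\|P_e^{M'}),$$
$$H(M)=\inf\{|\nu|:\ D_\nu(M,M')\ge1\text{ for every }M'\text{ with a different answer}\}.$$
By change of measure (Kaufmann et al., 2016, Lemma 1), a $\delta$-correct algorithm that stops almost surely on $M$ has expected cost at least $H(M)\log(1/(2.4\delta))$.

For $t\ge1$, let $M^t$ be $M$ with its outcome replaced by a Bernoulli variable of mean $\frac12+(f-\frac12)/t$, and with tolerance $\mathcal E/t$. This keeps the answer and all other mechanisms, and divides every gap by $t$. Our benchmark is $H_t(M)=H(M^t)$.

## 4 Main Result

Put $q_e=a_e/c_e$. Let $\bar q_e(x,v)$ be defined in the same way using only the known kernels in $(x,v)$. Extend both linearly to $q_\nu$ and $\bar q_\nu$. For $\gamma\in\mathcal F$ let
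$$W_\gamma(x,v)=\max_z|\gamma(x,v,z)|,\qquad \|\gamma\|=\max_x\sum_vW_\gamma(x,v).$$
With $0/0=0$, define a coverage loss and a variance loss:
$$A(\alpha,\gamma)=\sum_{x,v}m(x)(W_\gamma-\bar q_\alpha)_+,\qquad B(\beta,\gamma)=\sum_om(o)\frac{\gamma^2}{q_\beta+|\gamma|}.$$
To estimate $\mu(\gamma)$, we make unit pulls of $e\sim\beta/|\beta|$ and average
$$|\beta|\,\frac{\gamma(o)\,Y}{q_\beta(o)+|\gamma(o)|}.\tag{1}$$
Any statistic of a unit pull is taken to be zero when the experiment is not run.

### 4.1 Algorithm

Throughout, $C$ and $O(\cdot)$ denote sufficiently large constants that depend only on $G$ and $\kappa$. Set
$$d=3G,\quad \eta=\frac{\kappa}{81},\quad \xi=\frac1{\lceil4d/\eta\rceil},\quad Q=\Big(\frac4\xi+1\Big)^d,\quad \varepsilon=\frac1{120Q},$$
$$C_1=8d/\eta,\qquad C_2=2C_1+2,\qquad C_3=C_1(C_2+4).$$
Let $\rho=1$ for transparent orders and $\rho=\max\{1,(K/\ell)^{1/3}\}$ for opaque ones. The algorithm runs epochs $n=2,4,8,\dots$, with $u=C\log(2nK)$.

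For a tuple $I$ of at most three arms, let $\mathcal F_I=\operatorname{span}\{a_{k,s}:k\in I\}$. The subroutine MEASURE returns a basis $(\phi_i)$ of $\mathcal F_I$ and an estimate $\hat\mu_I$ of $\mu$ on $\mathcal F_I$. For a functional $y$, write $|y|_I=\max_i|y(\phi_i)|$.

**Algorithm 1: Pivoted Successive Rejection (epoch $n$).**

1. Set $\mathcal R=[K]$. While $|\mathcal R|\ge10$:
   - Call MEASURE on $\mathcal R^2\cup\mathcal R^3$, spreading weight $1/2$ uniformly over each part.
   - For $P\in\mathcal R^2$ and $k\in\mathcal R$, let $\mathcal Y_P(k)$ be the set of functionals $y$ on $\mathcal F_{(P,k)}$ that equal $\hat\mu_P$ on $\mathcal F_P$, make $k$ fair, and satisfy $|y-\hat\mu_{(P,k)}|_{(P,k)}\le C_2$.
   - Say that $k$ *beats* $l$ given $P$ if some $y\in\mathcal Y_P(k)$ has $(y(a_{k,\circ}),-k)>(y'(a_{l,\circ}),-l)$ lexicographically for all $y'\in\mathcal Y_P(l)$.
   - The *score* of $k$ is the fraction of $(P,l)\in\mathcal R^3$ for which $l=k$ or $k$ beats $l$ given $P$. Keep the arms with score at least $3/5$.
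2. For each candidate $k\in\mathcal R\cup\{\text{none}\}$, mark all $K$ arms unchecked. Repeat up to $\lceil\log_2K\rceil+1$ times:
   - Call MEASURE with uniform weights on the tuples $I=(k,l)$ with $l$ unchecked. For "none", use $I=(l)$.
   - Check $l$ if every $y$ with $|y-\hat\mu_I|_I\le2$ has answer $k$ when only the arms in $I$ compete.
   - If all arms are checked, return $k$.

**Algorithm 2: MEASURE (tuples $I$ with weights $w_I$ summing to one).**

Start with $\alpha=0$ and with $\beta$ a unit mass on any experiment. For each $I$, take a basis of largest absolute determinant among vectors of norm at most $\kappa^2/3$. Repeat the following *phase*.

- (a) The *queries* of $I$ are the vectors $\sum_i\theta_i\phi_i$ with $\theta_i\in\xi\mathbb Z$ and $\|\theta\|_\infty=2$. Each has weight $w_I/Q$.
- (b) Run ALLOCATE on the losses $A(\alpha+\cdot\,,\gamma)$ to get $\nu$. Put $\alpha'=\alpha+\nu$ and $\beta_0=\beta+\rho\nu$.
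- (c) Let $B'$ be $B$ with its sum restricted to $\mathcal C_\gamma=\{W_\gamma\le2\bar q_{\alpha'}\}$. Run ALLOCATE on the losses $B'(\beta_0+\cdot\,,\gamma)$ to get $\nu'$. Put $\beta'=\beta_0+\nu'$.
- (d) *Accept* $\gamma$ if $\|\gamma\|\le\eta n$ and fresh estimates of $A(\alpha',\gamma)$ and $B'(\beta',\gamma)$ are both at most $10\eta$.
- (e) If the tuples with an accepted query weigh at most $1/60$, leave the loop without updating. Otherwise set $(\alpha,\beta)=(\alpha',\beta')$. In each such tuple, substitute one accepted query for a basis vector whose coefficient in that query is $\pm2$.

Finally, estimate every basis vector by (1) from $\lceil C|\beta|(\ell+u)\rceil$ shared unit pulls, and extend linearly to $\hat\mu_I$.

**Algorithm 3: ALLOCATE.**

The input is a set of queries $\gamma$ with weights $w_\gamma$ of total at most one, convex losses $\Psi_\gamma\ge0$, and an oracle. Given $\nu$, the oracle returns random vectors $g^\gamma\in[0,b]^N$ such that $-\mathbb Eg^\gamma$ is a subgradient of $\Psi_\gamma$ at $\nu$.

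1. If $bn\le\eta$, return $0$. Otherwise put $R=25n/\varepsilon$ and $T=\lceil bRu/\eta\rceil$, and activate all queries.
2. For $j=1,\dots,T$:
   - Let $|\nu_j|=R$, with $\nu_j(e)\propto\exp(\sum_{i<j}h_i(e)/b)$.
   - Call the oracle at $\nu_j$ and set $h_j=\sum_{\gamma\text{ active}}w_\gamma g_j^\gamma$.
   - Deactivate $\gamma$ once its *spending* $\sum_{i\le j}\langle g_i^\gamma,\nu_i\rangle$ exceeds $11\eta T$.
3. Return $\frac1T\sum_j\nu_j$.

Appendix A.3 specifies the oracles and the estimates in (d).

### 4.2 Theoretical Result

**Theorem 1.** *There are constants $t$ and $C$, depending only on $G$ and $\kappa$, with the following property. Algorithm 1 is $\delta$-correct. On every model with $\bar H=1+H_t(M)<\infty$, its expected cost is at most*
$$C\,\bar H\log^4(2K\bar H)\times\begin{cases}\ell&\text{if the order is transparent,}\\ \ell+K^{1/3}\ell^{2/3}&\text{if the order is opaque.}\end{cases}$$

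**Proof Sketch.** The auditor's design determines a convex set of perturbations of $\mu$ that cannot change the answer. MEASURE learns a design that is as informative as hers on most tuples of arms. The exceptional tuples may include all those that contain the best arm. We therefore compare arms after fixing the values of two pivots, which protects the best arm by symmetry.

In a transparent order, one sample of $x$ shows the usefulness of every experiment. In an opaque order, each experiment must be tried. Oversampling the covering design by a factor $\rho$ reduces the relevant weights to $O(1/\rho)$, so about $\bar H/\rho^2$ trials of each experiment suffice. Balancing $K/\rho^2$ against $\rho\ell$ gives the cube root. ∎

**Remark 1.** With $G=1$ we recover the model of Sen et al. (2017). It is always transparent, so the constants are absolute and the kernels $P_k$ are unrestricted.

The next theorem shows that the extra term is necessary in every opaque order.

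**Theorem 2.** *For every $t\ge1$ there is $c>0$ such that the following holds for every opaque order whenever $\ell\le cK$. There are known kernels with $G=2$ and $\kappa=1/4$, unit costs, a tolerance, and a family of models such that:*

1. *every member has $H(M)\le c^{-1}(K/\ell)^{2/3}$ and $H_t(M)\le c^{-1}(K/\ell)^{2/3}$;*
2. *every algorithm that answers correctly with probability at least $1-\delta$ on each member has expected cost at least $cK$ on some member.*

The ratio of the two bounds has order $K^{1/3}\ell^{2/3}$. When $\ell>cK$, this term is $O(\ell)$ and the two cases of Theorem 1 agree. Theorem 2 also applies to fixed-budget algorithms.

**Remark 2.** Theorem 1 would be false with $H$ in place of $H_t$. If $Y$ is an unknown deterministic function of a variable with a huge alphabet, the auditor confirms a gap $\Delta$ with $O(1/\Delta)$ samples, while the learner needs order $1/\Delta^2$. Bounds that are polynomial in the gaps change only by a constant factor from $M$ to $M^t$. However, $H_t$ can far exceed $H$ when the auditor's design leaves part of an arm's support unobserved.

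## 5 Conclusion

The position of the sensitive attribute's children decides whether the best fair intervention can be found about as cheaply as it can be verified. When it cannot, the worst-case loss at constant confidence is $K^{1/3}$, up to logarithms. Our results concern sampling cost only, and our constants are large and grow at least exponentially with $G$. We leave open whether $t=1$ suffices for noisy outcomes, whether $\kappa$ can be removed, and what the exponent is for unrestricted interventions on several nodes.

## A Proofs

### A.1 Importance Sampling Estimator

The definitions give
$$\kappa\bar q_e\le q_e\le\bar q_e,\qquad \sum_v\bar q_e(x,v)\le1,\qquad \sum_zm(z\mid x,v)\,q_e(o)=\bar q_e(x,v),$$
$$\sum_xm(x)\le1/\kappa,\qquad\sum_zm(z\mid x,v)\le1/\kappa.\tag{2}$$
Put
$$\Phi(\alpha,\beta;\gamma)=A(\alpha,\gamma)+B(\beta,\gamma)+\|\gamma\|/n.$$
The summand of $B$ is the perspective of the convex function $\gamma^2/(1+|\gamma|)$. Hence $\Phi$ is jointly convex and positively homogeneous in $(\alpha,\beta,\gamma)$, and so jointly subadditive. It is even in $\gamma$, nonincreasing in the designs, and zero at $\gamma=0$.

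**Lemma 3.** *If $B(\beta,\gamma)\le1$, the average of $\lceil C|\beta|(\ell+u)\rceil$ copies of (1) is within $2$ of $\mu(\gamma)$, except with probability $\delta e^{-u}$.*

*Proof.* The mean of (1) is $\sum_o mf\gamma q_\beta/(q_\beta+|\gamma|)$, which is within $B(\beta,\gamma)$ of $\mu(\gamma)$. The statistic is bounded by $|\beta|$ and has second moment at most $|\beta|B(\beta,\gamma)$. Apply Bernstein's inequality. ∎

### A.2 Relating with the Characteristic Time

Put $c_0=\eta/700$ and $t=4C_3/c_0$. Fix a design $\nu^*$ that is feasible in the definition of $H(M^t)$ and has $|\nu^*|\le\bar H$. Call the epoch *large* if $n\ge4(1+\bar H)/\eta$. Define the symmetric convex bodies
$$\mathcal O=\{\gamma\in\mathcal F:\Phi(\nu^*,\nu^*;\gamma)\le\eta/2\},\qquad \mathcal B=\{\psi\in\mathcal F^*:|\psi|\le1\text{ on }\mathcal O\}.$$

**Lemma 4.** *In a large epoch, $\mu+\psi$ has the same answer as $\mu$ for every $\psi\in2C_3\mathcal B$.*

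*Proof.* Let $\mu^t$ be the functional of $M^t$, and write $D(M')=D_{\nu^*}(M^t,M')$. The set $\mathcal K=\{\mu_{M'}-\mu^t:D(M')<1\}$ is convex and contains $0$. Let $\sigma$ be its support function. We claim that $\sigma(\gamma)\le c_0$ implies $\gamma\in\mathcal O$.

Fix such a $\gamma$. Abbreviate $q=q_{\nu^*}$, $\bar q=\bar q_{\nu^*}$ and $B=B(\nu^*,\gamma)$. Call $(\mu_{M'}-\mu^t)(\gamma)$ the *gain* of $M'$. If $1\le D(M')<\infty$, mixing $M'$ into $M^t$ with weight $1/(2D(M'))$ gives a model with $D\le1/2$. Thus every model satisfies
$$\text{gain}\le c_0(1+2D(M')).\tag{3}$$

*Variance.* The outcome means of $M^t$ lie in $[1/4,3/4]$. Shift them by $r/8$, where $r=\gamma/(q+|\gamma|)$. Each Bernoulli divergence is at most $r^2/7$, so $D\le B/7$. The gain is $B/8$. By (3), $B\le12c_0$.

*Coverage.* Considering the cases $|\gamma|\le q/2$ and $|\gamma|>q/2$ gives
$$|\gamma|\le q/2+3\gamma^2/(q+|\gamma|).\tag{4}$$
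Let $\mathcal D=\{(x,v):W_\gamma>\bar q\}$ and $w=\sum_{\mathcal D}m(x)W_\gamma$. By (2) and (4), $\sum_{o:(x,v)\in\mathcal D}m|\gamma|\le w/2+3B$.

Let $M''$ agree with $M^t$ except after a prefix $(x,v)\in\mathcal D$. There it sets the unknown nodes to their values in a maximizer $z$ of $|\gamma(x,v,z)|$, and sets $Y=\mathbb I\{\gamma>0\}$. Its conditional mass of $|\gamma|$ is at least $W_\gamma$.

By (2), $\sum_zm(z\mid x,v)\gamma$ does not depend on the model. Since $\gamma_+=(|\gamma|+\gamma)/2$, the gain of $M''$ is at least $\frac12(w-w/2-3B)$. The equal mixture of $M^t$ and $M''$ has half this gain, and it has $D\le\sum_{\mathcal D}m(x)\bar q\le w$. By (3),
$$w/8-3B/4\le c_0(1+2w).$$
Hence $A(\nu^*,\gamma)\le w\le160c_0$.

*Norm.* Now let $M''$ also steer the unknown nodes in $x$ toward a maximizer in the definition of $\|\gamma\|$, and act as above after every prefix. The same argument gives it gain at least $\frac12(\|\gamma\|-|\nu^*|/2-3B)$. Mixing it into $M^t$ with weight $1/(4+4|\nu^*|)$ gives $D\le1/2$. Therefore
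$$\|\gamma\|\le8c_0(1+|\nu^*|)+|\nu^*|/2+36c_0\le1+|\nu^*|.$$

The three bounds give $\Phi(\nu^*,\nu^*;\gamma)\le172c_0+\eta/4\le\eta/2$, which proves the claim.

By the bipolar theorem, $c_0\mathcal B$ lies in the closure of $\mathcal K$. Since $\mathcal B$ is a neighborhood of $0$ and $\mathcal K$ is convex, $(c_0/2)\mathcal B\subset\mathcal K$. By the feasibility of $\nu^*$, these perturbations of $\mu^t$ preserve its answer at tolerance $\mathcal E/t$. Undoing the rescaling multiplies them by $t$, and $tc_0/2=2C_3$. ∎

### A.3 Budget Allocation

**Lemma 5.** *ALLOCATE makes at most $26bnu/(\varepsilon\eta)$ oracle calls and returns $\bar\nu$ with $|\bar\nu|\le25n/\varepsilon$. Fix any $\nu$ with $|\nu|\le n$. Except with probability $2e^{-u}$ times the number of queries, the queries with $\Psi_\gamma(\nu)\le\eta$ and $\Psi_\gamma(\bar\nu)>5\eta$ weigh at most $\varepsilon$.*

*Proof.* If $bn\le\eta$, then $\Psi_\gamma(0)\le\Psi_\gamma(\nu)+\eta$ and we are done. Otherwise the bound on $T$ is immediate, and $bRu\le\eta T$.

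Each query spends at most $11\eta T+bR\le12\eta T$ while active. The exponential-weights potential, together with $e^y\le1+2y$ on $[0,1]$ and $u\ge\log N$, gives
$$\max_e\sum_jh_j(e)\le b\log N+\frac2R\sum_j\langle h_j,\nu_j\rangle\le\frac{25\eta T}R.$$
So $\sum_j\langle h_j,\nu\rangle\le\varepsilon\eta T$.

From now on, sums run over the rounds in which $\gamma$ is active. By Markov's inequality, all queries outside a set of weight $\varepsilon$ satisfy
$$\sum_j\langle g_j^\gamma,\nu\rangle\le\eta T.\tag{5}$$

Let $\bar g_j^\gamma$ be the conditional mean of $g_j^\gamma$. All inner products below lie in $[0,bR]$. The exponential supermartingales given by $e^y\le1+2y$ and $e^{-y}\le1-y/2$ show that, except with probability $2e^{-u}$,
$$\sum_j\langle g_j^\gamma,\nu_j\rangle\le2\sum_j\langle\bar g_j^\gamma,\nu_j\rangle+\eta T,\qquad \sum_j\langle\bar g_j^\gamma,\nu\rangle\le2\sum_j\langle g_j^\gamma,\nu\rangle+2\eta T.$$
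If also (5) holds and $\Psi_\gamma(\nu)\le\eta$, the subgradient inequality gives
$$\sum_j\Psi_\gamma(\nu_j)+\sum_j\langle\bar g_j^\gamma,\nu_j\rangle\le T\Psi_\gamma(\nu)+\sum_j\langle\bar g_j^\gamma,\nu\rangle\le5\eta T.$$
Thus $\gamma$ spends at most $11\eta T$ and is never deactivated. By convexity, $\Psi_\gamma(\bar\nu)\le5\eta$. ∎

**Oracles.** A *context draw* runs a cheapest experiment. It yields $X$ with law $a_0(x)m(x)$, for a known function $a_0\ge\kappa$. In step (b), one context draw gives
$$g^\gamma(e)=\frac1{a_0(X)}\sum_v\bar q_e(X,v)\,\mathbb I\{W_\gamma(X,v)>\bar q_{\alpha+\nu}(X,v)\},$$
with $b=1/\kappa$.

In step (c), put $r=\mathbb I_{\mathcal C_\gamma}|\gamma|/(q_{\beta_0+\nu}+|\gamma|)$. The negative gradient has coordinates $\sum_om\,q_er^2$.

- In a transparent order, $q_e=\bar q_e$ and $r$ do not depend on $z$. One context draw gives $g^\gamma(e)=\sum_v\bar q_e(X,v)r(X,v)^2/a_0(X)$, with $b=1/\kappa$.
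- In an opaque order, make one unit pull of every $e$, and let $g^\gamma(e)$ be the observed value of $r^2$. The algorithm maintains $\beta_0\ge\rho\alpha'$. So (2) gives $r\le2/(\kappa\rho)$, and we take $b=4/(\kappa\rho)^2$.

By Lemma 5, steps (b) and (c) use $O(nu)$ unit pulls in a transparent order and $O(nu+Knu/\rho^2)$ in an opaque one.

**Estimates in (d).** For $A$, average $\sum_v(W_\gamma-\bar q_{\alpha'})_+(X,v)/a_0(X)$ over context draws. This statistic is at most $n/\kappa$ when $\|\gamma\|\le n$. For $B'$, average
$$|\beta'|\,\mathbb I_{\mathcal C_\gamma}\frac{\gamma^2}{q_{\beta'}(q_{\beta'}+|\gamma|)}\ \le\ \frac{2|\beta'|}{\kappa}$$
over unit pulls from $\beta'/|\beta'|$. Both estimates are unbiased.

Use $\lceil C(n+|\beta'|)(\ell+u)\rceil$ draws for each, shared by all queries. By the multiplicative Chernoff bound, each test is *accurate* except with probability $\delta e^{-u}$. This means that it passes if the mean is at most $5\eta$ and fails if the mean exceeds $20\eta$.

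### A.4 Aggregating Estimators over Tuples of Arms

Let $(\alpha,\beta)$ be the designs with which MEASURE ends. Call $I$ *saturated* if no query $\gamma$ of its final basis satisfies
$$\Phi(\alpha+\nu^*,\beta+\nu^*;\gamma)\le\eta.\tag{6}$$

**Lemma 6.** *MEASURE has $O(\log 2n)$ phases. If all tests are accurate, every final basis vector has $\Phi(\alpha,\beta;\phi)\le1$. If, in addition, the epoch is large and the conclusion of Lemma 5 holds for $\nu^*$ in every call, the unsaturated tuples weigh at most $1/30$.*

*Proof.* Each substitution doubles a determinant, and all basis vectors have norm at most $n$. By the choice of the initial basis, each tuple has at most $d\log_2(3n/\kappa^2)$ substitutions. Every phase but the last substitutes in tuples of total weight above $1/60$. This bounds the number of phases.

The initial vectors have $\Phi\le1$ by (2). An accepted query has $A\le20\eta$ and $B'\le20\eta$. Outside $\mathcal C_\gamma$ we have $W_\gamma\le2(W_\gamma-\bar q_{\alpha'})_+$, so $B\le B'+2A/\kappa$. Hence $\Phi\le81\eta/\kappa=1$. This remains true as the designs grow.

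Consider the last phase. A query that satisfies (6) has $\|\gamma\|\le\eta n$, and its losses in (b) and (c) at $\nu^*$ are at most $\eta$. By Lemma 5 and accuracy, the rejected queries that satisfy (6) weigh at most $2\varepsilon$. So the unsaturated tuples with no accepted query weigh at most $2\varepsilon Q=1/60$. The tuples with an accepted query weigh at most $1/60$. ∎

**Lemma 7.** *Suppose every final basis vector has $\Phi(\alpha,\beta;\phi)\le1$. Let $I$ be saturated, and let $J$ be any tuple of the same call. Every functional $y$ on $\mathcal F_I$ extends to some $\psi\in\mathcal F^*$ with*
$$\psi\in C_1|y|_I\,\mathcal B,\qquad|\psi|_J\le C_1|y|_I.$$

*Proof.* Let $\mathcal P_I$ and $\mathcal P_J$ be the absolutely convex hulls of the two bases. Put $\mathcal W=(\eta/4)\mathcal P_J+\mathcal O$. We claim that every element of $\mathcal W\cap\mathcal F_I$ has all coefficients in $(-2,2)$ in the basis of $I$.

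Otherwise, scale such an element down until its largest absolute coefficient is $2$. Then round its coefficients to multiples of $\xi$. The result is a query $\gamma$, and the rounding error lies in $d\xi\,\mathcal P_I\subset(\eta/4)\mathcal P_I$. So $\gamma=\gamma_1+\gamma_2$ with $\gamma_1\in(\eta/4)(\mathcal P_I+\mathcal P_J)$ and $\gamma_2\in\mathcal O$. Convexity gives $\Phi(\alpha,\beta;\gamma_1)\le\eta/2$. Subadditivity then gives (6), a contradiction.

Thus $|y|\le2d|y|_I$ on $\mathcal W\cap\mathcal F_I$. By the Hahn–Banach theorem, $y$ has an extension that obeys this bound on all of $\mathcal W$. The set $\mathcal W$ contains both $\mathcal O$ and $(\eta/4)\mathcal P_J$, which gives the two conclusions. ∎

### A.5 Online Analysis

Call an epoch *safe* if all its tests are accurate and $|\hat\mu_I-\mu|_I\le2$ for every tuple of every call. Call it *successful* if it is also large and the unsaturated tuples weigh at most $1/30$ in every call.

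**Lemma 8.** *Each pass of step 1 keeps at most $11/12$ of the arms. In a successful epoch it keeps the best fair arm $k^*$, if one exists.*

*Proof.* Two arms cannot beat each other given the same $P$. So the average score is at most $\frac12+\frac1{2|\mathcal R|}\le\frac{11}{20}$, and Markov's inequality gives the first claim.

For the second, suppose $k^*\in\mathcal R$. Put $a^*=a_{k^*,\circ}$ and
$$\Delta_l=\max\{\psi(a^*):\psi\in\mathcal B,\ \psi=0\text{ on }\mathcal F_{(l)}\}.$$
Draw $(P,l)$ uniformly from $\mathcal R^3$. By symmetry, $\Delta_l<\min_{p\in P}\Delta_p$ has probability at most $1/3$. The probability that $P$ or $(P,l)$ is unsaturated is at most $1/15$. Since $1-\frac13-\frac1{15}=\frac35$, it suffices to show that $k^*$ beats $l\ne k^*$ when neither event occurs.

Apply Lemma 7 with $I=P$ and $J=(P,k^*)$. It extends $\hat\mu_P-\mu$ to some $\psi\in2C_1\mathcal B$ with $|\psi|_J\le2C_1$. By Lemma 4, $k^*$ is fair under $\mu+\psi$. Hence $\mu+\psi$ restricts to an element of $\mathcal Y_P(k^*)$.

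Take any $y'\in\mathcal Y_P(l)$. Since $(P,l)$ is saturated, $y'-\mu$ extends to some $\psi'\in C_1(C_2+2)\mathcal B$. The difference $\psi'-\psi$ lies in $C_3\mathcal B$ and vanishes on $\mathcal F_P$. Therefore
$$(\psi'-\psi)(a^*)\le C_3\min_{p\in P}\Delta_p\le C_3\Delta_l.$$
Let $\psi''$ attain $\Delta_l$, and put $y''=\mu+\psi'-C_3\psi''$. Then $y''(a^*)\le(\mu+\psi)(a^*)$. Also $y''$ agrees with $y'$ on $\mathcal F_{(l)}$, so $l$ is fair under $y''$. By Lemma 4, the answer of $y''$ is $k^*$. Thus
$$(y'(a_{l,\circ}),-l)<(y''(a^*),-k^*)\le((\mu+\psi)(a^*),-k^*).$$
This holds for every $y'$, so $k^*$ beats $l$. ∎

**Proof of Theorem 1.** By Lemmas 6 and 8, an epoch has $O(\log2K)$ calls to MEASURE. Each call has $O(\log2n)$ phases, and each phase has $O(K^3)$ queries. Take the constant in $u$ large. A union bound with Lemmas 3, 5 and 6 gives two facts:

- in every model, epoch $n$ is safe except with probability $\delta/n$;
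- a large epoch is successful with probability at least $3/4$.

*Correctness.* In a safe epoch, $\mu$ is among the functionals considered in every check. A returned arm is then fair and preferred to every other fair arm, and "none" is returned only if every arm is unfair. The total error probability is at most $\sum_n\delta/n=\delta$.

*Stopping.* In a successful epoch, the true answer is a candidate, by Lemma 8. Consider its checks. If $I$ is saturated and $|y-\hat\mu_I|_I\le2$, then $|y-\mu|_I\le4$. By Lemma 7, $y$ extends to an element of $\mu+4C_1\mathcal B$, which has the true answer by Lemma 4. So the arm of every saturated tuple is checked. Each call leaves at most a $1/30$ fraction unchecked, and the epoch returns an answer.

*Cost.* Throughout MEASURE, $|\beta'|=O(\rho nu)$. An epoch has $O(u^2)$ phases in total, and $\ell+u\le2\ell u$. By Appendix A.3, it uses $O(nu^4\ell)$ unit pulls in a transparent order. In an opaque order it uses
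$$O\big(nu^4(\rho\ell+K/\rho^2)\big)=O\big(nu^4(\ell+K^{1/3}\ell^{2/3})\big).$$
Each unit pull has expected cost one. The first large epoch has $n=O(\bar H)$, and the $i$-th epoch after it is reached with probability at most $4^{-i}$. Summing over epochs proves the theorem. ∎

### A.6 Proof of Theorem 2

**The family.** An opaque order contains $V$, a later unknown node $Z$, and a still later child $U$ of $S$. Make all other variables except $Y$ constant. Let the groups $s,s'$ be equally likely. Let $Z$ and $U$ be binary, with
$$\mathbb P(U=1\mid Z,s)=\tfrac12+\tfrac Z4,\qquad \mathbb P(U=1\mid Z,s')=\tfrac12-\tfrac Z4.$$
Put $J=K-2$, $\omega=1/(20t)$, $\epsilon=(100\ell/J)^{1/3}$ and $\mathcal E=\epsilon^2/8$. For $c$ small enough, $\epsilon\le1/2$.

The node $V$ takes values in $[J]\cup\{\mathrm{lo},\mathrm{mid}\}$. The arms are:

- *unif*, which draws $V$ uniformly from $[J]$;
- *safe*, which sets $V=\mathrm{mid}$;
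- arm $j\in[J]$, which sets $V=j$ with probability $\omega$ and $V=\mathrm{lo}$ otherwise.

For $\theta\in\{-1,0,1\}^J$, the model $M_\theta$ has $Z=|\theta_j|$ when $V=j$, and $Z=0$ otherwise. Its outcome is Bernoulli. The mean is $1/4$ at lo, $3/8$ at mid, and $\frac12+\theta_j(2U-1)/4$ at $j$.

The rewards of the three kinds of arm are $1/2$, $3/8$ and $(1+\omega)/4$. Also $\zeta_{\rm safe}=0$ and $\zeta_{\rm unif}=\bar\theta/4$, where $\bar\theta$ is the average of $\theta$.

Let $\mathcal A$ be the support of $\theta$. For $i\in\{0,1\}$ define
$$\Theta_i=\{\theta:\ \epsilon J/2\le|\mathcal A|\le2\epsilon J,\ \ |\bar\theta-i\epsilon^2|\le\epsilon^2/4\}.$$
The family is $\Theta_0\cup\Theta_1$. The answer is *unif* on $\Theta_0$ and *safe* on $\Theta_1$. In both cases $|\zeta_{\rm unif}|$ is at least $\epsilon^2/16$ away from $\mathcal E$.

**Verifying is cheap.** Fix a member and $\tau\in\{1,t\}$. For each group, spend $n$ on *unif*, $n$ on *safe*, and $n$ spread uniformly over the arms in $\mathcal A$. Call this last mixture *mix*. The resulting design $\nu$ has $|\nu|=6n$.

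Suppose $D_\nu(M_\theta^\tau,M')<1$. Then each of the six laws $P$ moves to a law $P'$ with $\mathrm{KL}(P\|P')\le1/n$. We have $\int(\sqrt{P'}-\sqrt P)^2\le\mathrm{KL}(P\|P')$ and
$$P'-P=2\sqrt P(\sqrt{P'}-\sqrt P)+(\sqrt{P'}-\sqrt P)^2.$$
By Cauchy–Schwarz, every bounded $\varphi$ satisfies
$$|\mathbb E_{P'}\varphi-\mathbb E_P\varphi|\le2\sqrt{\mathbb E_P\varphi^2/n}+\|\varphi\|_\infty/n.\tag{7}$$

So the rewards of *unif* and *safe* move by at most $3/\sqrt n$. Applying (7) to $Y\,\mathbb I\{V=\mathrm{lo}\}$ under *mix* shows that the reward of each arm $j$ moves by at most $\omega+3/\sqrt n$. In $M_\theta^\tau$, the three reward levels are more than $2\omega$ apart. Their order is therefore preserved if $6/\sqrt n<\omega$.

For fairness, take
$$\varphi=\Big(1-\frac{\mathbb P(U\mid Z,s')}{\mathbb P(U\mid Z,s)}\Big)Y.$$
Then $|\varphi|\le2$, and $\varphi=0$ when $Z=0$. In every model,
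$$\zeta_{\rm safe}=\mathbb E_{{\rm safe},s}\,\varphi,\qquad \zeta_{\rm unif}=\mathbb E_{{\rm unif},s}[\varphi\,\mathbb I\{V\notin\mathcal A\}]+\frac{|\mathcal A|}{\omega J}\,\mathbb E_{{\rm mix},s}[\varphi\,\mathbb I\{V\in\mathcal A\}].$$
The first two of these three integrands vanish almost surely in $M_\theta^\tau$. By (7), both effects move by at most $2/n+240t\epsilon/\sqrt n$.

Take $n$ to be a large absolute constant times $t^4/\epsilon^2$. Then this movement is below $\epsilon^2/(16t)$, and $6/\sqrt n<\omega$. So $M'$ has the same answer as $M_\theta^\tau$. Hence $H_\tau(M_\theta)\le6n$, which proves part 1.

**Finding is expensive.** Under the prior $\Pi_i$, let the $\theta_j$ be independent with $\mathbb P(\theta_j=\pm1)=\epsilon(1\pm i\epsilon)/2$. The Bernstein and Chernoff bounds give
$$\Pi_i(\Theta_i^c)\le2e^{-J\epsilon^3/48}+2e^{-J\epsilon/8}\le\delta.$$

Suppose the expected cost is at most $T$ on every member. Consider the event that the algorithm returns *unif* within $10T$ samples. By Markov's inequality, it has probability at least $1-2\delta-\frac1{10}\ge\frac12$ under $\Pi_0$. Under $\Pi_1$ it has probability at most $2\delta$.

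Reveal $\theta_V$ with each sample, which can only increase the divergence between the two transcripts. A sample reveals at most one new coordinate. Given that coordinate, the rest of the sample has the same law under both priors. A new coordinate contributes divergence $-\frac\epsilon2\log(1-\epsilon^2)\le\epsilon^3$. The chain rule and data processing give
$$10T\epsilon^3\ge\mathrm{kl}\big(\tfrac12,2\delta\big)\ge\tfrac12\log\tfrac1{8\delta}\ge\ell/4.$$
Thus $T\ge J/4000$, which proves part 2. ∎
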